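# Learning Individualized Treatment Rules with Many Treatments: An Oracle Property and the Minimax Regret without Group Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

When many treatments are available, merging those with equal effects can make an Individualized Treatment Rule (ITR) easier to learn. Ma, Zeng and Liu proved that, if the treatment groups are separated, the oracle estimator is a local minimizer of a fusion objective with high probability. We remove the separation condition and determine the best guarantee that remains. Our estimator, hull fusion, replaces the treatments by a short list of treatment lotteries. Its regret is minimax optimal up to universal constants in the number of treatments, the number of covariates and the smallest group size, for both Gaussian and sub-Gaussian errors. It also returns the oracle estimator with high probability whenever a preliminary clustering finds the true groups. With $M$ treatments, Gaussian errors, a few groups of comparable size and a few covariates, it recommends from the same group as the oracle at a separation about $\log M$ times smaller than exact recovery requires. This threshold is optimal in order.

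## 1 Introduction

A central task in precision medicine is to choose a treatment from a patient's covariates. A map that makes this choice is an Individualized Treatment Rule (ITR), and its regret is the expected reward it loses relative to the best rule. Regression methods estimate each treatment effect and recommend the largest [2]. Their accuracy deteriorates when a fixed sample is spread over many treatments.

Ma, Zeng and Liu [1] addressed this difficulty by assuming that the treatments form a few unknown groups with common effects. Their method, SCAF, merges coefficient vectors through a pairwise fusion penalty and randomizes within the best estimated group. Their main theorem [1, Theorem 2] assumes a minimum gap between groups. It concludes that the oracle estimator, which is least squares given the true groups, is a local minimizer of the objective with probability tending to one.

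**Problem description.** Treatment groups may be arbitrarily close, and the existence of a good local minimizer does not mean that the data can identify it. This raises two questions. *(1) What is the best guarantee for a fused treatment rule when no gap is assumed? (2) How large must the gap be for a data-driven rule to recommend as the oracle does?*

**Related work and our method.** The proof in [1] follows Ma and Huang [3]. Zhu et al. [4] extend it to misspecified outcome models. They keep the gap condition, and their regret bounds assume that the merged treatments have equal effects. Stokell et al. [5] obtain a global oracle property for scalar effects, and [6, 7] prove exact recovery for other fusion estimators. Exact recovery requires a gap of order at least $\sqrt{\log M}$ standard errors [8, 9], so it cannot answer question (1). Gap-free bounds are known for the total squared error of the coefficients [10, 11]. They do not give the optimal regret, because a rule selects the treatments whose estimates are most extreme. Bandits with many optimal arms [12] concern adaptive sampling without covariates.

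A treatment rule needs one good option for each patient, and it need not classify every treatment. We therefore look for a few lotteries whose effects have nearly the same convex hull as the group effects.

Several ingredients come from earlier work. Averaging over subsets and then simplifying the resulting hull is due to Bhattacharyya and Kannan [13] and Bhattacharyya, Kannan and Kumar [14], who also use a singular value projection. Gaussian extremes were used to estimate a support in [15, 16]. Spectral projection for mixtures goes back to [17], and its fourth-root rate for a bounded number of components appears in [18]. We also use projection pursuit [19], Gaussian data splitting [20] and the second-moment method [21].

**Contribution.** (1) We prove an oracle property for a specified estimator, with a finite-sample guarantee at every gap (Theorem 2). (2) We prove matching lower bounds, which determine the minimax regret including all logarithmic factors (Theorem 3). To our knowledge this rate was not known even for boundedly many groups and covariates. (3) We show that clustering into large blocks and randomizing uniformly within a block can lose a factor $\sqrt{\log M}$, however the blocks are found. (4) For a few groups of comparable size, we find the order of the gap needed to reproduce the oracle's recommendations (Theorem 4).

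## 2 Methodology

We use the model analyzed in [1]. After the main effect is removed, the responses of the patients given treatment $a\in[M]=\{1,\dots,M\}$ satisfy
$$\bar y_a=\mathbf X_a\beta_a+\epsilon_a,\qquad \beta_a\in\mathbb R^p, \tag{1}$$
with fixed design matrices $\mathbf X_a$ and $n$ patients in total. Let $\alpha_1,\dots,\alpha_K$ be the distinct values of the $\beta_a$. They define the partition $\mathcal G$ into groups $\mathcal G_k=\{a:\beta_a=\alpha_k\}$ and the gap $b=\min_{k\ne l}\|\alpha_k-\alpha_l\|$. Vector norms are Euclidean. We omit the sum-to-zero constraint of [1], since a common shift of the $\beta_a$ belongs to the main effect and does not affect regret.

For an integer $1\le s\le M/4$, let $\mathcal B(s)$ be the set of all $\beta$ whose groups each have at least $s$ members. Neither $b$ nor the size of the coefficients is restricted. The case $s=1$ imposes no structure. Put
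$$\kappa=M/s,\qquad L=\lfloor\kappa\rfloor,\qquad r=\sqrt{pM}/s,\qquad w=\sqrt{p\wedge\log\kappa}.$$
The number of groups is unknown and at most $L$. For a new patient $X$ independent of the data, the regret of a possibly randomized rule $D$ is
$$\mathrm{Reg}(D)=\mathbb E\big[\max_aX^\top\beta_a-X^\top\beta_{D(X)}\big],$$
where the expectation is over $X$ and the randomization.

A *fused treatment* is a probability vector $q$ on $[M]$, with effect $\beta(q)=\sum_aq_a\beta_a$. A *menu* is a list of at most $L$ pairs $(q_j,c_j)$, where $c_j$ estimates $\beta(q_j)$. Its rule picks $j\in\arg\max_jx^\top c_j$ and draws a treatment from $q_j$. Its error is
$$\mathcal E=\max_j\|c_j-\beta(q_j)\|+\max_k\operatorname{dist}\big(\alpha_k,\operatorname{conv}\{c_j\}\big). \tag{2}$$

The *menu of a partition* pairs the uniform distribution on each block with the least squares estimate pooled over that block. The menu of $\mathcal G$ is the *oracle menu*. Its coefficients $\widehat\alpha_k^{or}$ form the oracle estimator of [1], and we write $\widehat D^{or}$ for its rule.

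## 3 Algorithms for hull fusion

The inputs are $s$, the noise level $\sigma$, a number $m>0$ with $\mathbf X_a^\top\mathbf X_a\succeq mI$ for all $a$, and a tolerance $\lambda>0$. Write $\tau=\sigma/\sqrt m$. A bar with a subscript $S$ denotes the average over $a\in S$.

We first build a *dictionary*, which is a compact convex set $\mathcal Q$ of fused treatments with estimates $\widehat\beta(q)$.

**Coarse dictionary.** Let $W_a$ be the least squares estimate from treatment $a$ alone. Take $\mathcal Q$ to be the convex hull of the uniform distributions on sets of size $s$, and $\widehat\beta(q)=\sum_aq_aW_a$. Set $W^\circ=W$.

**Fine dictionary.** This is used when the errors are Gaussian and
$$s\ge M^{3/4},\qquad r\le\kappa^{1/3}. \tag{3}$$
Split the responses into four independent copies with noise level $2\sigma$, as in Appendix A.1. Copies $1,2,3$ give independent vectors $W_a^{(i)}\sim N(\beta_a,4\tau^2I)$.

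Let $V_1$ be the span of the leading $L\wedge p$ eigenvectors of $\sum_aW_a^{(1)}W_a^{(1)\top}$. Define $t$ by $\Pr(|N(0,1)|>t)=(r\vee2)^{-3}$. Let $V_2$ minimize
$$\sup_{u\perp V',\ \|u\|=1}\ \frac1M\#\{a:|u^\top W_a^{(1)}|>2\tau t\} \tag{4}$$
over subspaces $V'$ of dimension at most $L$, an empty supremum being zero. Put $V=V_1+V_2$, with orthogonal projection $P_V$.

Let $h=\lceil\sqrt M\rceil$. Let $\mathcal S$ consist of the sets of $h$ treatments that an open half-space of $V$ cuts from the points $P_VW_a^{(2)}$. Take $\mathcal Q$ to be the convex hull of the uniform distributions on these sets, and $\widehat\beta(q)=P_V\sum_aq_aW_a^{(3)}$. Set $W^\circ=W^{(3)}$.

For either dictionary, the covering radius of a list of vectors is
$$\operatorname{rad}(c_1,c_2,\dots)=\max_{q\in\mathcal Q}\operatorname{dist}\big(\widehat\beta(q),\operatorname{conv}\{c_j\}\big).$$

---
**Algorithm 1: Hull fusion**

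**Step 1**: Build the fine dictionary if the errors are Gaussian and (3) holds. Otherwise build the coarse dictionary.

**Step 2**: Obtain a candidate partition $\widetilde{\mathcal G}$ by any method, for example SCAF. In the fine case, use only copy $0$ of the responses for this step.

**Step 3**: Compute the pooled estimates $\widetilde\alpha_j$ on its blocks from the original data. Return the menu of $\widetilde{\mathcal G}$ if all blocks have at least $s$ members and
$$\max_j\|\widetilde\alpha_j-\overline W^\circ_{\widetilde{\mathcal G}_j}\|\le\lambda,\qquad \operatorname{rad}(\widetilde\alpha_1,\widetilde\alpha_2,\dots)\le\lambda .$$

**Step 4**: Otherwise choose $q_1,\dots,q_L\in\mathcal Q$ to minimize $\operatorname{rad}(\widehat\beta(q_1),\dots,\widehat\beta(q_L))$, and return the menu $(q_j,\widehat\beta(q_j))_{j\le L}$.

---

We write $\widehat D$ for the resulting rule. Step 4 and (4) are global searches. For Gaussian errors we also consider the polynomial-time rule
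$$\widehat D^{\rm sp}(x)\in\arg\max_a\ x^\top P_{V_1}W_a^{(2)}, \tag{5}$$
which is defined whether or not (3) holds.

## 4 Theoretical properties

Throughout, $c$ and $C$ denote positive universal constants that may change between lines. A random vector $\zeta$ is *$\nu$-sub-Gaussian* if $\mathbb Ee^{u^\top\zeta}\le e^{\nu^2\|u\|^2/2}$ for all $u$.

**Assumption 1.** $\mathbf X_a^\top\mathbf X_a\succeq mI$ for every $a$.

**Assumption 2.** Either (S) the full error vector $\epsilon\in\mathbb R^n$ is $\sigma$-sub-Gaussian, or (G) $\epsilon\sim N(0,\sigma^2I)$.

**Assumption 3.** The new patient satisfies $\mathbb Ee^{(u^\top X)^2/4}\le2$ for every unit vector $u$.

For centered errors, (S) is Assumption 3 of [1] up to the value of the constant, and it allows dependence. Assumption 1 is stronger than the group-level eigenvalue condition of [1]. Section 5 shows that the group-level condition alone permits no gap-free regret bound. Appendix A.2 treats rarely assigned treatments.

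Define
$$\rho_S^2=\log\kappa+\frac ps,\qquad \rho_G^2=\frac{\log^2\kappa}{\log M}+\log\Big(1+\frac{\sqrt{pM}}s\Big)+\frac ps . \tag{6}$$
Write $\rho=\rho_S$ under (S) and $\rho=\rho_G$ under (G). We call the design *balanced* if $\mathbf X_a^\top\mathbf X_a=mI$ for all $a$. We begin with an elementary benchmark.

**Theorem 1** (Regret of the oracle). *Under Assumptions 1–3, $\mathbb E\,\mathrm{Reg}(\widehat D^{or})\le C\tau\sqrt{p\log\kappa/s}$ on $\mathcal B(s)$. If the design is balanced, (G) holds and $\mathbb E\|X\|\ge\sqrt p/2$, then every procedure has worst-case expected regret at least $c\tau\sqrt{p\log\kappa/s}$, even if it is told the groups.*

The next theorem is our main result. Let $\|\xi\|_*=(\mathbb E|\xi|^{\log M})^{1/\log M}$. Then $\mathbb E|\xi|\le\|\xi\|_*$ and $\Pr(|\xi|>e\|\xi\|_*)\le1/M$.

**Theorem 2** (Oracle property without separation). *Suppose Assumptions 1–3 hold. There is a universal constant $C_0$ such that, for every $\beta\in\mathcal B(s)$, every $\lambda>0$ and every method in Step 2:*

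*(a) The returned menu satisfies*
$$\|\mathcal E\|_*\le C\tau\rho+2\lambda,\qquad \mathbb E\,\mathrm{Reg}(\widehat D)\le Cw(\tau\rho+\lambda).$$

*(b) It equals the oracle menu with probability at least $\Pr(\widetilde{\mathcal G}=\mathcal G)-(C_0\tau\rho/\lambda)^{\log M}$.*

From now on we take $\lambda=eC_0\tau\rho$. The regret is then at most $Cw\tau\rho$, and the subtracted term in (b) is $1/M$.

Part (b) preserves the exact recovery guarantee of any clustering method, applied at twice the noise level in the fine case. For example, linking treatments whose individual estimates are close succeeds with probability at least $1-1/M$ when $b\ge C\tau\sqrt{p+\log M}$, by (7) below. Part (a) holds however badly the clustering fails.

Part (a) also recovers individual groups in a weaker sense. If $\alpha_k$ lies at distance $b_k>0$ from the convex hull of the other effects, some fused treatment has $q_j(\mathcal G_k)\ge1-\mathcal E/b_k$. Indeed, some mixture $q$ of the $q_j$ satisfies $\mathcal E\ge\|\beta(q)-\alpha_k\|\ge(1-q(\mathcal G_k))b_k$. The other groups need not be separated from one another.

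For comparison, the bound for subset averaging in [14] is of order $\tau\sqrt{\kappa+p/s}$ under Gaussian noise. The rates in (6) replace $\kappa$ by its logarithm or less, and they cannot be improved further.

**Theorem 3** (Minimax optimality). *Suppose the design is balanced, Assumption 3 holds and $\mathbb E\|X\|\ge\sqrt p/2$. For all $p\ge1$ and $1\le s\le M/4$:*

*(a) Under (G),*
$$c\,w\tau\rho_G\le\inf_D\sup_{\beta\in\mathcal B(s)}\mathbb E\,\mathrm{Reg}(D)\le C\,w\tau\rho_G,$$
*where the infimum is over all data-dependent randomized rules.*

*(b) If the supremum also ranges over all error laws satisfying (S), the same holds with $\rho_S$.*

*(c) Under (G), a procedure that never gives a single treatment probability above $1/s$ has worst-case expected regret at least $c\,w\tau\rho_S$.*

The three terms of $\rho_G^2$ are the costs of finding good members of a group, finding the directions in which the groups differ, and estimating the group effects. Part (c) covers every method that forms blocks of at least $s$ treatments and randomizes uniformly within the chosen block. For bounded $p$ and $\kappa$, all such methods lose a factor of order $\sqrt{\log M}$.

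We now turn to question (2). Let $\mathrm{Mis}(D)$ be the probability, over the data, the patient and the randomization, that $D(X)$ is not optimal for $X$. Define
$$b^*=\tau\Big\{\frac1{\sqrt{\log M}}+\Big(\frac pM\Big)^{1/4}+\Big(\frac pM\Big)^{1/2}\Big\}.$$

**Theorem 4** (Gap needed to match the oracle rule). *Suppose Assumptions 1, 2(G) and 3 hold, $\kappa$ is bounded and $M\to\infty$. Suppose also that, for a fixed $A$, $\Pr(|u^\top X|\le y)\le Ay$ for all unit $u$ and all $y>0$.*

*(a) If $b/b^*\to\infty$, then $\mathrm{Mis}(\widehat D)\to0$, and $\widehat D(X)$ and $\widehat D^{or}(X)$ belong to the same true group with probability tending to one.*

*(b) If the design is balanced and $M$ is large, every procedure has $\mathrm{Mis}\ge c$ at some $\beta\in\mathcal B(s)$ with $b\ge cb^*$.*

For $p\le M/\log^2M$, the threshold is $\tau/\sqrt{\log M}$, whereas exact recovery needs a gap of order $\tau\sqrt{\log M}$ [8, 9]. At a given gap, matching the oracle's recommendations therefore takes a sample smaller by a factor of order $\log^2M$.

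Part (b) also bears on the meaning of [1, Theorem 2]. For bounded $p$ and $\kappa$ and $m\asymp n/M$, its gap condition allows any $b\gg\sqrt{\log n/n}$. This includes $b=cb^*$ when $M\gg\log n\log M$. At that gap the oracle rule has vanishing misclassification rate, but no data-driven rule does uniformly. So that gap condition alone does not allow the oracle minimizer to be identified.

**Proposition 5.** *Under Assumptions 1, 2(G) and 3, for every $\beta\in\mathcal B(s)$,*
$$\mathbb E\,\mathrm{Reg}(\widehat D^{\rm sp})\le C\tau\Big\{\frac{\sqrt{p\wedge\kappa}\,\log\kappa}{\sqrt{\log M}}+\mathbb I[p>L]\,w\sqrt{r+p/s}\Big\}.$$
*Hence (5) attains the minimax rate in polynomial time whenever $p$ or $\kappa$ is bounded.*

## 5 Examples

**Rates in balanced trials.** Take $\sigma=1$ and $m\asymp n/M$. The table gives the order of $\sqrt n$ times the minimax regret, from Theorems 1 and 3. Without group structure, this order is $\sqrt{pM\log M}$.

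| Regime | Groups known | Unknown, (G) | Unknown, (S) |
|---|---|---|---|
| $p,\kappa$ bounded | $1$ | $\sqrt{M/\log M}$ | $\sqrt M$ |
| $\kappa$ bounded, $M/\log^2M\le p\le M$ | $\sqrt p$ | $(pM)^{1/4}$ | $\sqrt M$ |
| $\kappa\asymp\sqrt M$, $\log M\le p\le\sqrt M$ | $M^{1/4}\sqrt{p\log M}$ | $\sqrt M\log M$ | $\sqrt M\log M$ |
| $p\ge s\log\kappa$ | $\sqrt{p\kappa\log\kappa}$ | $\sqrt{p\kappa\log\kappa}$ | $\sqrt{p\kappa\log\kappa}$ |

In the last row, the oracle rate is attained with no separation.

**A group-level design condition is not enough.** Let $p=3$ and split the treatments into three equal classes, with class $i$ observed only at the basis vector $e_i$. Fix signs $\xi_a$ that are balanced within each class. For $\omega\in\{\pm1\}^3$ with exactly one negative entry, put $\beta_a=B\xi_a\omega_i\omega$ for $a$ in class $i$.

There are two equal groups, and each has a pooled Gram matrix proportional to $I$. The mean response is $B\xi_a$ for all three choices of $\omega$, so the data cannot distinguish them. At $x=(1,1,1)/3$, each treatment loses $2B/3$ under at least one choice. Every procedure thus has worst-case regret at least $2B/9$ at this $x$, and $B$ is arbitrary.

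## 6 Discussion

The oracle property for treatment fusion can be combined with a minimax guarantee that needs no gap. With Gaussian errors, the oracle's recommendations can be learned well before the groups can be recovered.

Three limitations remain. Hull fusion takes $\sigma$ and a lower bound $s$ on the group sizes as inputs, and we do not prove adaptation to them. We do not know whether the optimal rate is attainable in polynomial time when both $p$ and $\kappa$ grow. Finally, the constants are not optimized, and we have not evaluated the method numerically.

# Supplement

## A Additional details for the algorithm

### A.1 Treatment-level estimates

The error of $W_a$ is $(\mathbf X_a^\top\mathbf X_a)^{-1}\mathbf X_a^\top\epsilon_a$, and this linear map has norm at most $m^{-1/2}$. Hence $W-\beta\in\mathbb R^{Mp}$ is $\tau$-sub-Gaussian. In the same way, each $\widehat\alpha_k^{or}-\alpha_k$ is $\tau/\sqrt s$-sub-Gaussian.

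Under (G), draw independent $\xi_0,\dots,\xi_3\sim N(0,I_n)$ with average $\bar\xi$, and set $\bar y^{(i)}=\bar y+2\sigma(\xi_i-\bar\xi)$. These Gaussian vectors have covariance $4\sigma^2I$ and zero cross-covariance, so they are independent. To form $W_a^{(i)}$, take the least squares estimate from copy $i$ and add independent centered Gaussian noise with covariance $4\sigma^2\{I/m-(\mathbf X_a^\top\mathbf X_a)^{-1}\}$.

### A.2 Rare treatments and unknown main effects

Treatments that violate Assumption 1 may be discarded if every group keeps at least $s$ members. The optimal value is unchanged, and Theorem 2 applies to the retained treatments.

Randomized trials need no invertibility. Suppose patients are i.i.d. and assignment is independent of the covariates. Suppose also that the covariates satisfy Assumption 3 and $\mathbb EXX^\top=I$, that $\mathbb E[Y\mid X,A=a]=M_0(X)+X^\top\beta_a$, and that $|Y|\le B$. Condition on assignments giving each treatment at least $m\ge1$ patients, and let $W_a$ be the average of $X_iY_i$ over treatment $a$.

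The $W_a$ are independent and $CB/\sqrt m$-sub-Gaussian around $\beta_a+\mathbb E[XM_0(X)]$, and the common shift does not affect regret. Thus Step 4 with the coarse dictionary has expected regret at most $CBw\rho_S/\sqrt m$. This holds even if $m<p$ and $M_0$ is unknown.

## B Proof of theorems

We rescale so that $\tau=1$, or $2\tau=1$ when the split copies are used. Thus $W=\beta+Z$ and $W^{(i)}=\beta+Z^{(i)}$, where $Z$ is $1$-sub-Gaussian and the $Z^{(i)}$ are standard Gaussian.

If $\zeta_1,\dots,\zeta_N$ are $\nu$-sub-Gaussian in a $d$-dimensional space, a union bound over a $1/2$-net of the sphere and integration of the tail give
$$\big\|\max_i\|\zeta_i\|\big\|_*\le C\nu\sqrt{d+\log N+\log M}. \tag{7}$$
We also use
$$\log(1+r)\le\log\kappa+\sqrt{p/s},\qquad \frac{p+\log M}s\le C\rho_G^2\le C\rho_S^2 . \tag{8}$$
The first inequality follows from $r=\sqrt{\kappa p/s}$ and $1+\sqrt\kappa\le\kappa$, and it implies the last. The middle one follows from $\log M\le(1+\log s)\log\kappa\le C\sqrt s\log\kappa$.

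Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Put $z(y)=\bar\Phi^{-1}(1/y)$, so that $z(y)\ge c\sqrt{\log y}$ for $y\ge4$. Let $g(N,h)$ be the expected average of the $h$ largest of $N$ independent standard normals.

**Lemma 1.** *For $N\ge2$, $g(N,1)\ge z(N)$. For $1\le h\le s$,*
$$g(M,h)-g(s,h)\le C\log\kappa\big/\sqrt{\log(M/h)}.$$

*Proof.* Let $T$ be the maximum of $N$ standard normals. Since $\log\Phi$ is concave and $\Phi(T)^N$ is uniform, $\log\Phi(\mathbb ET)\ge\mathbb E\log\Phi(T)=-1/N$. This proves the first claim.

Put $y=2\vee\lfloor s/h\rfloor$. Taking maxima in $h$ disjoint blocks, and using $g\ge0$ when $s<2h$, gives $g(s,h)\ge z(y)\ge0$.

Put $z'=z(M/h)$. The average of the $h$ largest of $\zeta_1,\dots,\zeta_M$ is at most $z'+h^{-1}\sum_i(\zeta_i-z')_+$. Also $\mathbb E(\zeta_i-z')_+\le\bar\Phi(z')/z'$. Hence $g(M,h)\le z'+1/z'$.

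Finally, $\phi(x)/\bar\Phi(x)\ge x$ gives
$$\log(2\kappa)\ge\log\frac M{hy}=\int_{z(y)}^{z'}\frac{\phi}{\bar\Phi}\ge\frac{z'(z'-z(y))}2 .$$
The difference is therefore at most $(1+2\log(2\kappa))/z'$. □

### B.1 Proof of Theorem 1

The oracle's loss at $x$ is at most $2\max_k|x^\top(\widehat\alpha_k^{or}-\alpha_k)|$. Its expectation is at most $2\|x\|\sqrt{2\log(2L)/s}$, and Assumption 3 gives $\mathbb E\|X\|^2\le3p$.

For the lower bound, fix $L$ groups with sizes in $[s,2s)$ and draw $\alpha_k\sim N(0,I/s)$ independently. Supply extra observations so that each $\alpha_k$ is seen $2s$ times with $N(0,I)$ noise. For fixed $x$, the $x^\top\alpha_k$ are independent $N(0,\|x\|^2/s)$. Their posterior means are independent $N(0,2\|x\|^2/(3s))$. The Bayes regret at $x$ is thus
$$\big(1-\sqrt{2/3}\big)\,\|x\|\,g(L,1)/\sqrt s .$$
Apply Lemma 1 and integrate over $x$. □

### B.2 Proof of Theorem 2

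Define the error of the dictionary by
$$\varepsilon=\max\Big\{\max_{q\in\mathcal Q}\|\widehat\beta(q)-\beta(q)\|,\ \max_k\min_{q\in\mathcal Q}\|\beta(q)-\alpha_k\|\Big\}.$$
We prove three statements.

(1) The theorem follows from $\|\varepsilon\|_*\le C\rho$.

(2) This bound holds whenever the coarse dictionary is used.

(3) It holds whenever the fine dictionary is used.

**Proof of (1).** Choose $q_k^*\in\mathcal Q$ with $\|\beta(q_k^*)-\alpha_k\|\le\varepsilon$. Then $\|\widehat\beta(q_k^*)-\alpha_k\|\le2\varepsilon$, so every list of vectors satisfies
$$\max_k\operatorname{dist}(\alpha_k,\operatorname{conv}\{c_j\})\le2\varepsilon+\operatorname{rad}(c_1,c_2,\dots). \tag{9}$$
Each $\beta(q)$ lies in $\operatorname{conv}\{\alpha_k\}$, so $\operatorname{rad}(\alpha_1,\dots,\alpha_K)\le\varepsilon$. The list $(\widehat\beta(q_k^*))_k$ therefore has radius at most $3\varepsilon$. Padded with repetitions, it is feasible in Step 4. By (9), the menu of Step 4 has $\mathcal E\le6\varepsilon$.

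Let $\varepsilon'$ be the maximum of $\|\overline W^\circ_S-\bar\beta_S\|$ over candidate blocks $S$ of size at least $s$, or zero if there are none. In the coarse case, the uniform distribution on such a block is in $\mathcal Q$, so $\varepsilon'\le\varepsilon$. In the fine case, the blocks are independent of $W^{(3)}$, so (7) and (8) give $\|\varepsilon'\|_*\le C\rho$. A menu returned in Step 3 has $\mathcal E\le\varepsilon'+2\varepsilon+2\lambda$ by (9). This proves the bound on $\|\mathcal E\|_*$.

For any menu, let $v_k$ be the point of $\operatorname{conv}\{c_j\}$ nearest to $\alpha_k$. The chosen index $j(x)$ satisfies $x^\top c_{j(x)}\ge x^\top v_k$ for every $k$. Hence
$$\max_kx^\top\alpha_k-x^\top\beta(q_{j(x)})\le\max_kx^\top(\alpha_k-v_k)+\max_jx^\top(c_j-\beta(q_j)).$$
Each maximum involves at most $L$ vectors of norm at most $\mathcal E$, and these vectors do not depend on $x$. By Assumption 3, its expectation over $X$ is bounded both by $C\mathcal E\sqrt{\log\kappa}$ and by $C\mathcal E\sqrt p$. So $\mathrm{Reg}\le Cw\mathcal E$, which completes (a).

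For (b), put $\varepsilon''=\max_k\|\widehat\alpha_k^{or}-\alpha_k\|$. By (7) and (8), $\|\varepsilon''\|_*\le C\rho$. If $\widetilde{\mathcal G}=\mathcal G$, the two statistics in Step 3 are at most $\varepsilon'+\varepsilon''$ and $\varepsilon+\varepsilon''$. Rejection then requires $\varepsilon+\varepsilon'+\varepsilon''>\lambda$. Markov's inequality with exponent $\log M$ proves (b).

**Proof of (2).** Each group contains a set of size $s$, so $\varepsilon=\max_{|S|=s}\|\bar Z_S\|$. There are at most $(e\kappa)^s$ such sets, and each average is $s^{-1/2}$-sub-Gaussian. By (7) and (8), $\|\varepsilon\|_*\le C\rho_S$.

Under (G), the coarse dictionary is used only if $s<M^{3/4}$ or $r>\kappa^{1/3}$. In the first case $\log^2\kappa/\log M\ge\frac14\log\kappa$. In the second, $\log(1+r)\ge\frac13\log\kappa$. Either way $\rho_S\le2\rho_G$.

**Proof of (3).** Here $\kappa\le M^{1/4}$. We first show that $V$ nearly contains all the group effects.

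**Lemma 2.** *Let $d_1=\max_k\operatorname{dist}(\alpha_k,V_1)$. For any $s$ and any $x>0$, with probability at least $1-3e^{-x}$,*
$$d_1^2\le C\big\{r+p/s+(\sqrt{Mx}+x)/s\big\}.$$

*Proof.* Assume $p>L$, since otherwise $d_1=0$. Write the $M\times p$ matrix with rows $W^{(1)}_a$ as $\mathbf B+\mathbf Z$, where $\mathbf B$ has rows $\beta_a$. Let $\Pi$ project onto the column space of $\mathbf B$, and put
$$\xi_1=\|\Pi\mathbf Z\|_{op},\qquad \xi_2=\|\mathbf Z^\top\mathbf Z-MI\|_{op}.$$
Since $\operatorname{rank}\mathbf B\le L$, the $(L+1)$th singular value of $\mathbf B+\mathbf Z$ is at most $\|\mathbf Z\|_{op}$. So each unit $u\perp V_1$ satisfies
$$\|\mathbf Bu\|^2-2\xi_1\|\mathbf Bu\|+M-\xi_2\le\|(\mathbf B+\mathbf Z)u\|^2\le M+\xi_2 .$$
Thus $s(u^\top\alpha_k)^2\le\|\mathbf Bu\|^2\le4\xi_1^2+4\xi_2$.

For an $N\times p$ standard Gaussian matrix $\Gamma$, each of the bounds $\max_{\|u\|=1}\|\Gamma u\|\le\sqrt N+\sqrt p+\sqrt{2x}$ and $\min_{\|u\|=1}\|\Gamma u\|\ge\sqrt N-\sqrt p-\sqrt{2x}$ fails with probability at most $e^{-x}$ [24]. These give $\xi_1\le2\sqrt p+\sqrt{2x}$ and $\xi_2\le C(\sqrt{M(p+x)}+p+x)$, as required. □

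**Lemma 3.** *Under condition (3), $d_V=\max_k\operatorname{dist}(\alpha_k,V)$ satisfies $\|d_V\|_*\le C\rho_G$.*

*Proof.* Integrating Lemma 2 and using $s\ge M^{3/4}$ gives
$$\|d_1^2\|_*\le C(r+p/s+1/\log M). \tag{10}$$
Since $d_V\le d_1$, this proves the lemma for $r\le r_0$, where $r_0\ge2$ is a universal constant chosen below. Suppose $r>r_0$ and put $\delta=r^{-3}$, so that $1/\kappa\le\delta\le1/8$.

Let $P_M$ be the empirical law of the $W_a^{(1)}$ and $\bar P=\mathbb EP_M$. For unit $u$ and $y>0$, put $H_{u,y}=\{v:|u^\top v|>y\}$, and define
$$\eta=\sup\big\{|(P_M-\bar P)(H_{u,y})|:\ \bar P(H_{u,y})\le2\delta\big\}.$$
These sets are unions of two half-spaces, so they have VC dimension at most $Cp$. Their metric entropy at scale $x\le1$, in $L^2$ of any probability measure, is therefore at most $Cp\log(e/x)$ [23, Theorem 2.6.4]. The sets entering $\eta$ have empirical mass at most $2\delta+\eta$. Symmetrization, which needs only independence, and Dudley's entropy bound give
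$$\mathbb E\eta\le C\sqrt{\frac pM}\ \mathbb E\int_0^{\sqrt{1\wedge(2\delta+\eta)}}\sqrt{\log(e/x)}\,dx\le\sqrt{\Lambda(2\delta+\mathbb E\eta)},\qquad \Lambda=\frac{Cp\log(e/\delta)}M .$$
Hence $\mathbb E\eta\le\sqrt{2\delta\Lambda}+\Lambda$. Since $\kappa\sqrt{p/M}=r$ and $\kappa p/M=r^2/\kappa\le1/r$,
$$\kappa\,\mathbb E\eta\le C\Big(\sqrt{\frac{\log r}r}+\frac{\log r}r\Big)\le\frac1{16}$$
once $r_0$ is large. Changing one observation changes $\eta$ by at most $1/M$. The bounded differences inequality gives
$$\Pr\{\eta\ge1/(8\kappa)\}\le e^{-M/(128\kappa^2)}\le e^{-\sqrt M/128}. \tag{11}$$

If $u$ is orthogonal to all the $\alpha_k$, then $\bar P(H_{u,t})=\delta$. Their span is feasible in (4), so every unit $u\perp V_2$ has $P_M(H_{u,t})\le\delta+\eta$.

Now suppose $d_V>t$. Then some unit $u\perp V_2$ and some $k$ satisfy $u^\top\alpha_k>t$. The vector $W_a^{(1)}$ falls in $H_{u,t}$ with probability at least $1/2$ if $a\in\mathcal G_k$, and at least $\delta$ otherwise. Thus $\bar P(H_{u,t})\ge\delta+1/(4\kappa)$. By continuity, some $y\ge t$ has $\bar P(H_{u,y})=\delta+1/(4\kappa)\le2\delta$. Therefore
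$$\delta+\eta\ge P_M(H_{u,t})\ge P_M(H_{u,y})\ge\delta+1/(4\kappa)-\eta,$$
which is the event in (11).

By the Cauchy–Schwarz inequality and (10),
$$\|d_V\|_*\le t+\|d_1^2\|_*^{1/2}\,e^{-\sqrt M/(256\log M)}\le t+C,$$
because $r\le M$ and $p/s=r^2/\kappa\le1$. Finally, $t+C\le C\sqrt{\log r}\le C\rho_G$. □

We now condition on $V$, whose dimension $d$ is at most $2M^{1/4}$. Note that $h\le s$. Choose $G_k\subseteq\mathcal G_k$ of size $s$. For unit $u\in V$ put
$$T_G(u)=\max_{S\subseteq G,\ |S|=h}u^\top\bar Z_S^{(2)},\qquad \gamma=\max_uT_{[M]}(u)-\min_k\min_uT_{G_k}(u)\ \ge0 .$$

We use the Chevet–Gordon inequalities [22, Section 3.3]. Let $\Gamma$ be an $N\times d$ standard Gaussian matrix, and let $Q\subset\mathbb R^N$ be a finite set of vectors of norm $R$. Then the expected maximum and minimum over unit $u$ of $\max_{q\in Q}q^\top\Gamma u$ both lie within $R\sqrt d$ of its expectation at a fixed $u$.

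Here $R=h^{-1/2}$ and $\mathbb ET_G(u)=g(|G|,h)$. Each of the at most $L+1$ extrema in $\gamma$ is $h^{-1/2}$-Lipschitz in $Z^{(2)}$. By Gaussian concentration, with probability at least $1-e^{-x}$,
$$\gamma\le g(M,h)-g(s,h)+2\sqrt{d/h}+2\sqrt{2(x+\log(L+1))/h}.$$
Lemma 1 now gives $\|\gamma\|_*\le C\log\kappa/\sqrt{\log M}$.

The points $P_VW_a^{(2)}$ are almost surely distinct. So for a dense set of unit $u\in V$, the $h$ largest values of $u^\top W_a^{(2)}$ determine a set $S_u\in\mathcal S$. Comparing $S_u$ with the subset that attains $T_{G_k}(u)$ gives
$$u^\top\bar\beta_{S_u}+T_{[M]}(u)\ge u^\top\overline W^{(2)}_{S_u}\ge u^\top\alpha_k+T_{G_k}(u). \tag{12}$$
By continuity, $\max_{q\in\mathcal Q}u^\top\beta(q)\ge u^\top\alpha_k-\gamma$ for every unit $u\in V$ and every $k$. The separating hyperplane theorem then places $P_V\alpha_k$ within $\gamma$ of the convex set $P_V\beta(\mathcal Q)$. Consequently,
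$$\max_k\min_{q\in\mathcal Q}\|\beta(q)-\alpha_k\|\le\gamma+2d_V .$$

It remains to bound the estimation error, for which
$$\max_{q\in\mathcal Q}\|\widehat\beta(q)-\beta(q)\|\le d_V+\max_{S\in\mathcal S}\|P_V\bar Z_S^{(3)}\|.$$
Sauer's lemma gives $|\mathcal S|\le(M+1)^{d+1}$, and $Z^{(3)}$ is independent of $(V,\mathcal S)$. By (7), the last term has $\|\cdot\|_*$-norm at most $C\sqrt{d\log M/h}\le C/\sqrt{\log M}$. Together with Lemma 3, these bounds give $\|\varepsilon\|_*\le C\rho_G$. □

### B.3 Proof of Theorem 3

The upper bounds follow from Theorem 2. For the lower bounds, Theorem 1 supplies the term $w\sqrt{p/s}$ in all three parts. If $M$ is bounded, this is the whole rate, so we assume $M$ is large.

We may also assume $s\ge M^{3/4}$. For smaller $s$, apply part (a) to the subclass $\mathcal B(\lceil M^{3/4}\rceil)$. It gives the bound $c\sqrt{p\wedge\log M}\sqrt{\log M}$. With Theorem 1, this yields $cw\rho_S$ under Gaussian errors, which suffices for all three parts.

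**The prior.** Put
$$J=\lfloor\sqrt\kappa/2\rfloor\ge1,\qquad \pi=\frac4{3\kappa},\qquad \pi_0=1-2J\pi\ge\frac13 .$$
Draw $v_1,\dots,v_J$ independently and uniformly from the unit sphere. Independently for each treatment, set $\beta_a$ equal to each of $\pm\Delta v_1,\dots,\pm\Delta v_J$ with probability $\pi$, and to $0$ with probability $\pi_0$. Call the treatment *of type $j$* or *null* accordingly.

Each of the $2J+1$ labels has expected count at least $4s/3$. By the Chernoff bound, all counts are at least $s$ except with probability $(2J+1)e^{-s/24}=o(1)$. On this event $\beta\in\mathcal B(s)$.

Fix $x\ne0$. For each $\delta>0$ there is $c_\delta>0$ such that
$$\Pr\Big\{\max_j|x^\top v_j|\ge c_\delta\,w\|x\|/\sqrt p\Big\}\ge1-\delta . \tag{13}$$
To see this, take $x=e_1$ and write $v_1=\zeta/\|\zeta\|$ with $\zeta$ standard normal. For $J$ below any fixed bound, $v_1$ alone gives (13). For large $J$, the event $\{\zeta_1^2\ge\log J,\ \sum_{i>1}\zeta_i^2\le2p\}$ has probability at least $J^{-2/3}$. On it, $(e_1^\top v_1)^2\ge\log J/(\log J+2p)$. The corresponding event occurs for some $j$ with probability at least $1-e^{-J^{1/3}}$, which proves (13).

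Let $\widehat a$ be the treatment that a procedure recommends at $x$, and let $P=\Pr(\widehat a\text{ is null})$. When all labels occur, a null recommendation loses $\Delta\max_j|x^\top v_j|$. Suppose that
$$P\ge1/169\quad\text{for every }x. \tag{14}$$
Then (13) with $\delta=1/400$ and integration over $X$ give worst-case regret at least $c\Delta w$ on $\mathcal B(s)$. It remains to prove (14) for suitable values of $\Delta$.

**Proof of (b).** Take $\Delta^2=\frac14\log\kappa$. Let $Z_a=0$ for non-null treatments. For null treatments, let $Z_a$ be an independent draw from the law of a coefficient given $v_1,\dots,v_J$. In both cases
$$\mathbb Ee^{u^\top Z_a}\le1+2J\pi\sum_{i\ge1}\frac{\Delta^{2i}\|u\|^{2i}}{(2i)!}\le e^{\|u\|^2/2}.$$
The last step uses $\Delta^{2i}\le i!\,e^{\Delta^2}$, $2J\pi e^{\Delta^2}\le\frac43\kappa^{-1/4}\le1$ and $(2i)!\ge2^i(i!)^2$. So the errors $\epsilon_a=\mathbf X_aZ_a$ satisfy (S) for each realization of the prior, and the data are a function of $W$.

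Given the $v_j$, the treatments are independent. For any observed value of $W_a$, the posterior odds that $a$ is null are at least $\pi_0$. Hence $P\ge\pi_0/(1+\pi_0)\ge1/4$.

**A likelihood ratio bound under (G).** Now $W$ is sufficient, so we may regard $\widehat a$ as a randomized function of $W$. Fix $j$, and let $U$ be the set of treatments that are null or of type $j$. Condition on $U$ and on the $W_a$ with $a\notin U$. Then $v_j$ is still uniform, and the members of $U$ are independently of type $j$ with probability $\varpi=2\pi/(2\pi+\pi_0)\le8/\kappa$.

Let $\mathbb E_0$ refer to independent standard normal $W_a$, $a\in U$, and let $dv$ be the uniform law on the sphere. For $a\in U$ define
$$\ell_a(v)=1-\varpi+\varpi e^{-\Delta^2/2}\cosh(\Delta v^\top W_a),\qquad N_a=\int\prod_{a'\in U\setminus\{a\}}\ell_{a'}(v)\,dv,$$
$$\nu_a(dv)=N_a^{-1}\prod_{a'\in U\setminus\{a\}}\ell_{a'}(v)\,dv,\qquad f_a=\int e^{\Delta v^\top W_a-\Delta^2/2}\,\nu_a(dv).$$
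Set $f_a=0$ for $a\notin U$. The measure $\nu_a$ is symmetric. Hence the data have density $N_a$ if $a$ is null and $N_af_a$ if $a$ has type $j$. The posterior odds of type $j$ against null are $(2\pi/\pi_0)f_a$, so
$$\Pr(\widehat a\text{ has type }j)=\frac{2\pi}{\pi_0}\,\mathbb E\big[f_{\widehat a}\,\mathbb I[\widehat a\text{ is null}]\big]\le\frac8\kappa\|f_{\widehat a}\|_{L^2}\sqrt P .$$
Suppose that for every $j$,
$$\|f_{\widehat a}\|_{L^2}\le3\sqrt\kappa . \tag{15}$$
Summing over $j$ then gives $1-P\le12\sqrt P$, and (14) follows.

To establish (15), put $\mu_k=\mathbb E_0[N_af_a^k]$. Since $\mu_0=\mu_1=1$, Jensen's inequality shows that $\mu_k$ is nondecreasing in the integer $k$. The marginal density of the data is $N_a(1-\varpi+\varpi f_a)$, so $\mathbb Ef_a^k\le\mu_{k+1}$ under our conditioning.

Integrating over $W_a$ and using convexity of the exponential gives, for $k\ge2$ and $\theta_k=\binom k2\Delta^2$,
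$$\mu_k=\mathbb E_0\Big[N_a\int e^{\Delta^2\sum_{i<l}u_i^\top u_l}\,d\nu_a^{\otimes k}\Big]\le\mathbb E_0\Big[N_a\int e^{\theta_kv^\top v'}d\nu_a^{\otimes2}\Big]\le e^{\theta_k}. \tag{16}$$
All our bounds on $\mu_k$ are uniform in $U$, so the resulting bounds on $\mathbb Ef_a^k$ hold unconditionally.

**Proof of (c).** Take $\Delta^2=\frac1{10}\log\kappa$. No treatment receives probability above $1/s$, so
$$\mathbb Ef_{\widehat a}^4\le s^{-1}\sum_a\mathbb Ef_a^4\le\kappa e^{10\Delta^2}=\kappa^2 .$$
This proves (15).

**Proof of (a).** For any procedure and any integer $k\ge2$,
$$\|f_{\widehat a}\|_{L^2}\le\big(M\max_a\mathbb Ef_a^k\big)^{1/k}. \tag{17}$$
For the first term of $\rho_G^2$, take $\Delta^2=\log^2\kappa/(12\log M)$ and $k=\lceil4\log M/\log\kappa\rceil$. Then $k+1\le6\log M/\log\kappa$. By (16), the right side of (17) is at most $M^{1/k}e^{(k+1)\Delta^2/2}\le\sqrt\kappa$, which proves (15).

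The second term needs proof only when it is the largest of the three. In that case $r\ge1/\log M$, so
$$p=r^2s^2/M\ge\sqrt M/\log^2M .$$
Also $p/s\le\log(1+r)$, so (8) gives $\log(1+r)\le2\log\kappa+1$. Take $\Delta^2=\frac1{16}\log(1+r)$.

For unit vectors $v,v'$ with $R=v^\top v'$,
$$\mathbb E_0[\ell_a(v)\ell_a(v')]=1+\varpi^2\{\cosh(\Delta^2R)-1\}\le1+\varpi^2(\cosh\Delta^2-1)R^2 .$$
We have $\cosh\Delta^2-1\le(e^{\Delta^2}-1)^2/2\le r^2/512$ and $M\varpi^2\le64p/r^2$. A product of at most $M$ such factors is therefore at most $e^{pR^2/8}$.

Apply Jensen's inequality to the middle expression in (16), first for $\mathbb E_0$ and then for $\nu_a^{\otimes2}$. With $v,v'$ independent and uniform, this gives
$$\mu_k^2\le\mathbb E_0\Big[N_a^2\int e^{2\theta_kv^\top v'}d\nu_a^{\otimes2}\Big]\le\mathbb E\,e^{2\theta_kR+pR^2/8}\le2^{1/4}e^{4\theta_k^2/p}.$$
The last step uses the Cauchy–Schwarz inequality and the fact that $\sqrt p\,R$ is symmetric, with even moments at most those of a standard normal.

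Take $k=\lceil\log M\rceil$. Then $\theta_{k+1}\le C\log^3M$, so $\theta_{k+1}^2/p\to0$ and $\mu_{k+1}\le2$ for large $M$. Now (17) gives $\|f_{\widehat a}\|_{L^2}\le2e\le3\sqrt\kappa$. This proves (15) and completes the proof. □

### B.4 Proof of Theorem 4

For bounded $\kappa$, we have $r\asymp\sqrt{p/M}$, $p/s\asymp r^2$ and $\log(1+r)+r^2\asymp r+r^2$. Hence $w\tau\rho_G\asymp b^*$.

(a) For $y>0$, the probability that $|X^\top(\alpha_k-\alpha_l)|\le y$ for some $k\ne l$ is at most $AK^2y/b$. Outside this event, a non-optimal recommendation loses at least $y$. Optimizing over $y$ gives, for any rule,
$$\mathrm{Mis}(D)\le2K\sqrt{A\,\mathbb E\,\mathrm{Reg}(D)/b}.$$
By Theorems 1 and 2, this tends to zero for both $\widehat D$ and $\widehat D^{or}$. The optimal group is almost surely unique, so the two rules agree in group with probability tending to one.

(b) It suffices to treat the smallest class, $s=\lfloor M/4\rfloor$, for which $J=1$ and $L=4$ when $M$ is large.

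If the first or second term of $\rho_G^2$ is largest, use the corresponding prior from B.3. With probability $1-o(1)$ it lies in $\mathcal B(s)$ and has effects $0,\pm\Delta v_1$, with gap $\Delta\ge cb^*$. A null treatment is almost surely non-optimal, and (14) applies.

If the third term is largest, use the prior from B.1. After rescaling by $\|x\|/\sqrt s$, the task is to identify the largest of four independent standard normals observed with noise variance $1/2$. Its Bayes error is a universal constant $c_1>0$. Moreover,
$$\Pr\big(b<c\sqrt{p/s}\big)\le6\Pr(\chi_p^2<c^2p/2)\le c_1/2$$
for small $c$, uniformly in $p$. Hence some parameter with $b\ge c\sqrt{p/s}$ has $\mathrm{Mis}\ge c_1/2$, and in this case $\sqrt{p/s}\asymp b^*$. □

### B.5 Proof of Proposition 5

Condition on $V_1$ and $X=x$, and put $u=P_{V_1}x$ and $\widehat a=\widehat D^{\rm sp}(x)$. The loss is at most
$$\big\{\max_ku^\top\alpha_k-u^\top\beta_{\widehat a}\big\}+2\max_k|x^\top(I-P_{V_1})\alpha_k| .$$
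Apply the comparison (12) with $h=1$ and with $k$ maximizing $u^\top\alpha_k$. The first term then has conditional expectation at most $\|u\|\{g(M,1)-g(s,1)\}$. Lemma 1 and $\mathbb E\|P_{V_1}X\|\le C\sqrt{p\wedge L}$ give the first term of the bound.

The second term vanishes if $p\le L$. Otherwise its expectation is at most $Cw\,\mathbb Ed_1\le Cw\sqrt{r+p/s}$, by Assumption 3 and Lemma 2.

For bounded $\kappa$, the resulting bound has the order of $w\rho_G$, by the first line of B.4. For bounded $p$, either $p\le L$ and only the first term remains, or $\kappa$ is bounded too. □
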